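# A Two-Clock Proof of the Approximation Ratio for Active Learning on the Non-progressive Diffusion Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the main theorem of Yang, Tang, Xu and Xing on active learning for networked data: the approximation ratio of their greedy algorithm MinSS. Its difficult part is a lower bound on the optimal source set. The existing proof reduces to bipartite graphs, proves a structural lemma about the diffusion there, and removes nodes by induction.

We replace these steps with one count. Each node gets two clocks, the first odd time and the first even time at which it is active, and we compare the clocks across each edge. The resulting proof of the ratio is self-contained and keeps the same hypotheses and constant.

### Categories and Subject Descriptors

G.2.2 [**Discrete Mathematics**]: Graph Theory—*Graph Algorithms*

### General Terms

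Algorithms, Theory

### Keywords

Non-progressive model, Minimum source set, Double counting

## 1. INTRODUCTION

When samples are linked, a queried label carries information about other samples. Yang et al. [6] model this effect as a threshold diffusion in which nodes can both gain and lose activation. Their method MaxCo chooses queries by solving the following problem.

*Definition 1.* **Minimum Source Set.** Given a graph with node thresholds and a target set $V_T$, find a smallest set of initially active nodes that makes all of $V_T$ active from some time onward.

Their main guarantee [6, Corollary 2] is an approximation ratio for the algorithm MinSS when the target consists of all unlabeled samples. It combines a short upper bound on the greedy solution with a lower bound on the optimum. The lower bound rests on three lemmas of Fazli et al. [2].

If activation were permanent, a lower bound would be easy, because an edge can help only the endpoint that is activated later. We show that this reasoning survives in the non-progressive model if odd and even times are recorded separately. Our contributions are:

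- A one-paragraph proof of the lower bound, with no auxiliary graph, induction, potential function or cited lemma.
- A complete proof of the ratio built on it. The greedy half follows [2, 6] and is written out in full.
- Bounds for arbitrary targets and for sources chosen over time, obtained from the same count.

**Organization.** Sections 2 and 3 describe the model and the algorithm. Section 4 states the bounds and derives the ratio. Section 5 compares the proofs, Section 6 credits earlier ideas, and Section 7 concludes. The appendix proves the two bounds.

## 2. MODEL

Let $G=(V,E)$ be a finite simple undirected graph with $n$ nodes and maximum degree $\Delta$. A node $v$ has neighbor set $NB(v)$, degree $d(v)$ and an integer threshold $0\le t(v)\le d(v)$. We assume that some threshold is positive, since otherwise no sources are needed. For $A\subseteq V$, put

$$D(A)=\sum_{v\in A}d(v),\qquad T(A)=\sum_{v\in A}t(v).$$

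**Diffusion.** At time $0$, the active nodes are those of a source set $S$. At time $\tau\ge1$, a node $v$ is active if and only if at least $t(v)$ of its neighbors were active at time $\tau-1$. We call $S$ *feasible* if all nodes are active at all sufficiently large times.

**Labeled Samples.** In the notation of [6], we are taking $V=V_U=V_T$, so the diffusion and the degrees refer to the graph on the unlabeled samples. The degree identity in the appendix of [6] uses this convention implicitly, and it cannot be dropped. For example, take a 5-cycle of labeled nodes, attach one unlabeled leaf to each, and let all ten nodes diffuse with threshold 1. The graph is connected and not bipartite, so one leaf eventually activates everything. The lower bound, summed over the leaves alone, would demand $5/3$ sources.

## 3. ALGORITHM

Call a node $u$ *tight* for $S$ if it has exactly $t(u)$ neighbors in $S$. When $V_T=V_U$, the expansion phase of MinSS has nothing to process, and the algorithm is the following sweep.

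**Algorithm 1: MinSS with full target**

```
1  S ← V
2  foreach v ∈ V, in ascending order of degree, do
3      if no neighbor of v is tight for S then
4          S ← S \ {v}
5  return S
```

This is lines 15–23 of [6, Algorithm 2]. The counter $w(u)$ used there equals $d(u)-|NB(u)\cap S|$, so the test $w(u)=d(u)-t(u)$ is the test for tightness. We write $S_g$ for the output and $S_{\rm opt}$ for a smallest feasible set.

## 4. THEORETICAL ANALYSIS

### 4.1 Convergence and Correctness

*Theorem 1.* **Correctness.** The set $S_g$ is feasible, and each of its nodes has a neighbor that is tight for $S_g$.

PROOF. Initially every node $u$ has $d(u)\ge t(u)$ neighbors in $S$. This number falls by at most one per step, and line 3 freezes it if it reaches $t(u)$. Hence $S_g$ activates every node at time 1, and all nodes then stay active because $t\le d$. A node is kept only if it has a tight neighbor, and that neighbor remains tight to the end. □

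Since some threshold is positive, $S_g$ is nonempty. The outer loop of [6, Algorithm 2] therefore stops after this one sweep.

### 4.2 Approximation Ratio

Fix $\beta$ such that $t(v)\le\beta d(v)$ for every $v$. Then $\beta>0$ and $\Delta\ge1$, so $1-\beta+\beta\Delta\ge1$. The next three statements are Theorem 3, Theorem 4 and Corollary 2 of [6].

*Theorem 2.* **Lower Bound.** Every feasible set $S$ satisfies

$$2T(V)-D(V)\;\le\;T(S)\;\le\;\beta\Delta|S|. \tag{1}$$

*Theorem 3.* **Upper Bound.** The output of MinSS satisfies

$$|S_g|\le\frac{\beta\Delta}{1-\beta+\beta\Delta}\,n. \tag{2}$$

The appendix proves both directly. Together they give the main theorem.

COROLLARY 1. ***Approximation Ratio.*** *If $2T(V)>D(V)$, then MinSS returns a feasible set with*

$$\frac{|S_g|}{|S_{\rm opt}|}\le\frac{(\beta\Delta)^2}{(1-\beta+\beta\Delta)\cdot \mathrm{Avg}[2t(v)-d(v)]},$$

*where* Avg *denotes the mean over $V$.*

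PROOF. Theorem 1 gives feasibility. By (1),

$$|S_{\rm opt}|\ge \frac{n\cdot\mathrm{Avg}[2t(v)-d(v)]}{\beta\Delta}>0.$$

The claimed ratio is the right side of (2) divided by this quantity. □

## 5. COMPARISON OF PROOFS

The earlier proofs of the lower bound that we know, in [2, 6] and in the timed setting of [5], all take the four steps in Table 1. Yang et al. cite the first three from [2] and carry out the fourth.

**Table 1: Steps of the earlier proofs (arXiv numbering)**

| Step | In [2] | In [5] |
|---|---|---|
| Build the bipartite double cover and transfer the diffusion to it | Lemma 1 | Theorem 3 |
| Show that each nonempty set avoiding certain sources contains a node with at most $d-t$ neighbors in that set | Lemma 2 | Claim 1 |
| Remove such nodes inductively to bound the number of induced edges | Lemma 3 | Lemma 1 |
| Apply the edge bound to two overlapping sets and combine the results | Theorem 1 | Theorem 2 |

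Our proof of Theorem 2 replaces all four steps. It stays in the given graph and applies the update rule at most twice per node. Its conclusion is simply that two disjoint sets of pairs fit inside a set of size $D(V)$. The simplification lies in this half of the argument, and we claim no new idea for Theorems 1 and 3.

## 6. RELATED WORK

Kempe et al. [3] studied source selection for both progressive and non-progressive diffusion. In the progressive model, directing edges along the order of activation is a standard device; see Ackerman et al. [1] and Zaker [7]. Khoshkhah et al. [4] use the resulting inequality $T(V\setminus S)\le|E|$ to obtain a lower bound in terms of the average threshold. Our count is modeled on this one.

The closest work is that of Fazli et al. [2], who treat strict majority thresholds. The first inequality in (1) is a rearrangement of their inequality (1). The greedy sweep and its analysis through tight nodes are also theirs, and Yang et al. [6] adapted both bounds to general thresholds. Soltani et al. [5] extended the lower bound to sources chosen over time.

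Parity is already present in these papers: implicitly in the double cover of [2], and explicitly in the odd and even source sets of [5]. Our proof can be viewed as the progressive count carried out on that double cover. What we add is that the first odd and first even activation times supply the required order directly, so the cover and the accompanying lemmas are unnecessary.

## 7. CONCLUSION

The approximation ratio of MinSS follows from two elementary counts. Comparing odd and even activation times across edges bounds the optimum from below. Counting the edges at tight nodes bounds the greedy solution from above.

## APPENDIX

### Proof of Theorem 2.

PROOF. Let $o(v)$ be the first odd time and $e(v)$ the first even time at which $v$ is active. Both exist because $S$ is feasible. Consider the $D(V)$ ordered pairs $(u,v)$ of adjacent nodes.

- Every node $u$ has at least $t(u)$ neighbors $v$ active at the even time $o(u)-1$. So at least $T(V)$ pairs satisfy $o(u)>e(v)$.
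- Every node $v\notin S$ has $e(v)\ge2$, and hence has at least $t(v)$ neighbors $u$ active at the odd time $e(v)-1$. So at least $T(V)-T(S)$ pairs satisfy $o(u)<e(v)$.

No pair satisfies both inequalities, so $2T(V)-T(S)\le D(V)$. Finally, $T(S)\le\beta\Delta|S|$ because every threshold is at most $\beta\Delta$. □

### Proof of Theorem 3.

PROOF. Inequality (2) is equivalent to

$$(1-\beta)|S_g|\le\beta\Delta\,(n-|S_g|),$$

which is immediate if $\beta\ge1$. Suppose $\beta<1$, and let $Q$ be the set of nodes tight for $S_g$. Among the adjacent ordered pairs $(u,v)$ with $u\in Q$, exactly $T(Q)$ have $v\in S_g$. Theorem 1 therefore gives $|S_g|\le T(Q)$. The other $D(Q)-T(Q)$ pairs have $v\notin S_g$, so they number at most $\Delta(n-|S_g|)$. Using $T(Q)\le\beta D(Q)$, we get

$$(1-\beta)|S_g|\le T(Q)-\beta T(Q)\le\beta\bigl(D(Q)-T(Q)\bigr)\le\beta\Delta\,(n-|S_g|).\qquad\square$$

### Two Further Uses of the Count.

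Neither of these is needed for Corollary 1.

**Arbitrary Targets.** Suppose $S$ makes a set $A$ active from some time onward, and let $m(A)$ be the number of edges with at least one end in $A$. Set any undefined clock to $\infty$. Apply the two counts in the proof of Theorem 2 only to $u\in A$ and to $v\in A\setminus S$. Every counted pair has an end in $A$, so

$$T(S\cap A)\ge 2T(A)-2m(A).$$

The update rule is used only inside $A$. This bound therefore also holds when labeled nodes are present outside $A$, however they behave.

**Timed Sources.** As in [5], allow nodes to be forced active at any time, and suppose all nodes are eventually active. Let $S_o$ and $S_e$ be the sets forced at odd and at even times. Omitting $S_o$ from the first count and $S_e$ from the second gives

$$T(S_o)+T(S_e)\ge2T(V)-D(V).$$

The counts remain valid if each $t(v)$ is replaced by a smaller real number. For strict majority thresholds, using $(d(v)+1)/2$ yields $|S_o|+|S_e|\ge 2n/(\Delta+1)$. If all degrees are even, using $(d(v)+2)/2$ yields $|S_o|+|S_e|\ge4n/(\Delta+2)$. These give the lower bounds of [5, Theorems 4 and 5].
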